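# The condition-number price of drift in dimension-free online estimation with non-convex sample losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankararaman and Narayanaswamy give dimension-free regret bounds for tracking the minimizer of a drifting risk. Their formal assumptions make the population risk $m$-strongly convex and $M$-smooth, and allow individual sample losses to be non-convex. In this model gradient descent pays a factor $\kappa=M/m$ on the drift. We show that, in sufficiently high dimension and for $\kappa$ above an absolute constant, every estimator pays this factor, even one that keeps every sample and has unlimited computation. At *every positive noise level* $\sigma$, the regret over $T$ rounds is $\Omega(\min\{\mathcal DT,\kappa(\mathcal D+\Phi)\})$, where $\mathcal D$ is the diameter and $\Phi$ is the drift budget. At $\sigma=0$ the optimal regret is zero. The bound uses no corruptions and holds under a known isotropic covariance bound.

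We also determine how much smoothness of the sample losses helps. If each is $M$-smooth and $0<\sigma\le m\mathcal D/T^2$, the optimal factor on uncorrupted streams is $\Theta(\kappa/\ln^2(M\mathcal D/\sigma))$, provided this ratio exceeds an absolute constant. It is attained by replaying each sample for logarithmically many accelerated steps. The hard instances have exponential dimension, and their non-convexity is necessary.

## 1 Introduction

A system that tracks a changing parameter falls behind whenever the parameter moves. For gradient methods this lag grows with the condition number, because stability forces a step size of order $1/M$. It is natural to blame the algorithm. An estimator receives a whole sample and knows the loss, so it can examine the sample loss at any number of points. If the gradient noise is tiny, it seems that the estimator should locate the new minimizer almost at once.

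We test this intuition in the model of [1], where an estimator is any measurable function of the samples. That model constrains only the population risk and the gradient covariance, measures drift only through the minimizers, and asks for dimension-free guarantees. We show that these choices together make the lag an information-theoretic limit.

### 1.1 Problem Setup

A differentiable loss $\mathcal L(z,\cdot):\mathbb R^p\to\mathbb R$ and a closed convex set $\Theta\subset\mathbb R^p$ are known. An oblivious adversary fixes distributions $\mathbb P_1,\dots,\mathbb P_T$. In round $t$ the estimator sees an independent sample $Z_t\sim\mathbb P_t$ and then outputs $\theta_t$, a possibly randomized function of $Z_1,\dots,Z_t$. Write
$$\mathcal R_t(\theta)=\mathbb E_{Z\sim\mathbb P_t}\mathcal L(Z,\theta),\qquad \theta_t^*=\arg\min_{\theta\in\Theta}\mathcal R_t(\theta).$$

**Regret and drift.** These are
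$$\mathrm{Reg}_T=\sum_{t=1}^T\|\theta_t-\theta_t^*\|,\qquad \Phi_T=\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|.$$

**Corruptions.** The model of [1] also lets the adversary corrupt samples. Our lower bounds use no corruptions, so they hold for every corruption budget. Our upper bounds concern uncorrupted streams and hold in expectation.

### 1.2 Main Contributions

1. **A lower bound for all estimators.** Theorem 4.1 shows that, in high dimension and with non-convex sample losses, a large condition number multiplies the drift at every $\sigma>0$. For such $\kappa$, this determines the dimension-free minimax regret of the uncorrupted model up to absolute constants (Corollary 4.2).

2. **The value of replaying a sample.** With smooth sample losses and small noise, the factor $\kappa$ can be reduced by a squared logarithm and no further (Theorem 3.1 and Corollary 4.3).

3. **A smooth secret-sharing construction.** The samples of a whole block of rounds jointly hide their common minimizer. Yet at each fixed point, each sample gives a nearly exact gradient with high probability.

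| Access to the risks | Lower bound | Upper bound |
|---|---|---|
| One exact gradient per round, of any risk seen so far | $\Omega(\sqrt\kappa)$, span methods [3] | $O(\sqrt\kappa)$ [3] |
| Whole samples, convex sample losses | | $O(1)$, Prop. 5.1 |
| Whole samples, $M$-smooth sample losses | $\Omega(\kappa/\ln^2\frac{M\mathcal D}{\sigma})$, Thm. 4.1 | $O(\kappa/\ln^2\frac{M\mathcal D}{\sigma})$, Thm. 3.1 |
| Whole samples, assumptions of [1] | $\Omega(\kappa)$, Thm. 4.1 | $O(\kappa)$, SGD |

Table 1: The factor multiplying the drift in unrestricted dimension. Row 1 concerns tracking error under bounded drift per round. Rows 2–4 take $0<\sigma\le m\mathcal D/T^2$. Rows 3–4 assume that the displayed factor exceeds an absolute constant.

**Organization.** Section 2 fixes the problem class. Sections 3 and 4 state the upper and lower bounds, and Sections 5–7 discuss them. The proofs are in Sections 8–10, after the references.

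## 2 Formalizing the question

### 2.1 Model Assumptions

The first two assumptions collect Assumptions 2.1–2.5 of [1].

**Assumption 2.1 (Population risk).** Each $\mathcal R_t$ is $m$-strongly convex and $M$-smooth, meaning that its gradient is $M$-Lipschitz. The diameter of $\Theta$ is at most $\mathcal D$, and $\|\nabla\mathcal R_t\|\le G$ on $\Theta$ for a known finite $G$.

**Assumption 2.2 (Noise).** A single matrix $\Sigma$ with $\mathrm{Tr}\,\Sigma\le\sigma^2$ satisfies $\mathrm{Cov}_{Z\sim\mathbb P_t}(\nabla\mathcal L(Z,\theta))\preceq\Sigma$ for all $t$ and all $\theta\in\Theta$.

We add a parameter for the regularity of individual losses.

**Assumption 2.3 (Sample smoothness).** Each $\mathcal L(z,\cdot)$ is $H$-smooth, where $H\in[M,\infty]$. The value $H=\infty$ imposes nothing and gives the class of [1].

The informal setup of [1] describes the loss itself as strongly convex, while its formal assumptions require this only of $\mathcal R_t$. We follow the formal assumptions. Proposition 5.1 shows that the distinction changes the answer.

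### 2.2 The benchmark

The dimension-free minimax regret is
$$\mathfrak M=\sup_{p,\Theta,\mathcal L}\ \inf_{\text{estimators}}\ \sup_{(\mathbb P_t):\,\Phi_T\le\Phi}\mathbb E\,\mathrm{Reg}_T .$$
The suprema respect Assumptions 2.1–2.3, and the estimator knows $m,M,H,\sigma,\mathcal D,\Phi,T$.

If $\sigma=0$, then almost surely each sample loss differs from its risk by a constant on $\Theta$. Minimizing it gives $\mathfrak M=0$. For $\sigma>0$, define
$$k_*=1+\frac{\ln(\kappa+M\mathcal D/\sigma)}{\ln(2H/M)},\qquad \kappa_*=\frac{\kappa}{k_*^2}. \tag{1}$$
When $H=\infty$, we have $k_*=1$ and $\kappa_*=\kappa$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

## 3 The replay algorithm

Algorithm 1 runs a standard accelerated scheme [16] for $k$ steps on the newest sample loss. It stores the current sample and a constant number of vectors. Here $\mathcal P_\Theta$ is the projection onto $\Theta$.

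**Algorithm 1** (input: $k\ge1$ and $\theta_0\in\Theta$). In round $t$:

1. Set $x_0=z_0=\theta_{t-1}$.
2. For $j=1,\dots,k$, with $\tau_j=2/(j+1)$, set
$$y_j=(1-\tau_j)x_{j-1}+\tau_jz_{j-1},$$
$$z_j=\mathcal P_\Theta\Big(z_{j-1}-\frac{j}{2M}\nabla\mathcal L(Z_t,y_j)\Big),$$
$$x_j=(1-\tau_j)x_{j-1}+\tau_jz_j.$$
3. Output $\theta_t=(A_kx_k+\kappa z_k)/(A_k+\kappa)$, where $A_k=k(k+1)/4$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, on an uncorrupted stream, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\Big(2+\frac{8\kappa}{k^2}\Big)\Big(\mathcal D+\Phi_T+4T\Big(\frac{8H}{M}\Big)^{k-1}\frac{\sigma}{M}\Big).$$
*For $k=1$ the power equals $1$, and $H=\infty$ is allowed.*

Replay therefore gains a factor $k^2$ on the drift and amplifies the noise exponentially in $k$. We next show that the resulting trade-off is optimal at small noise.

## 4 Regret lower bounds at every positive noise level

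**Theorem 4.1.** *Let $0<m\le M\le H\le\infty$ with $M$ finite, let $\sigma,\mathcal D>0$, and suppose $\kappa_*\ge C$. For every $T\ge1$, $\Phi\ge0$ and $\delta\in(0,1)$, there are a dimension $p$, a ball $\Theta\subset\mathbb R^p$ of diameter $\mathcal D$, and a loss $\mathcal L$ with the following property.*

*For every estimator there is an uncorrupted stream with $\Phi_T\le\Phi$ on which, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\ge c\min\{\mathcal DT,\ \kappa_*(\mathcal D+\Phi)\}.$$
*The stream satisfies Assumptions 2.1–2.3 with $\Sigma=(\sigma^2/p)I$ and $G=\sqrt{mM}\,\mathcal D$.*

**Corollary 4.2 (The class of [1]).** *If $H=\infty$ and $\kappa\ge C$, then for every $\sigma>0$,*
$$\mathfrak M\asymp\min\Big\{\mathcal DT,\ \kappa(\mathcal D+\Phi)+\frac{\sigma}{m}\sqrt T+\Big(\frac{\sigma T}{m}\Big)^{2/3}\Phi^{1/3}\Big\}.$$
*Tuned projected SGD attains this rate.*

**Corollary 4.3 (Smooth sample losses).** *If $0<\sigma\le m\mathcal D/T^2$ and $\kappa_*\ge C$, then*
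$$\mathfrak M\asymp\min\{\mathcal DT,\ \kappa_*(\mathcal D+\Phi)\},$$
*and Algorithm 1 attains this rate. For $H=M$, we have $\kappa_*\asymp\kappa/\ln^2(M\mathcal D/\sigma)$.*

### 4.1 Proof sketch and technical ideas

We divide time into blocks of $n\asymp\kappa_*$ rounds. Each block has a random secret $\omega$ that determines its minimizer. The risk of each round contains a chain of $k\asymp k_*$ vectors, which we call keys. Its gradient exposes the minimizer only at points correlated with the last key.

A sample reveals $\omega$ up to a linear subspace, and so leaves many candidate secrets. The candidates agree on all but a small fraction of the coordinates of that round's first key. This fraction grows geometrically along the chain. The secret is an $n$-fold tensor, and round $t$ hides information along its $t$-th mode. As a result, the $n$ subspaces always share a line, and the samples never identify $\omega$.

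The sample loss must work for all candidates simultaneously. We assign each candidate a region and make the loss imitate that candidate's risk there. Every fixed point lies in the true candidate's region with high probability, which gives small variance. The geometric growth along the chain lets us join the pieces into an $H$-smooth function.

## 5 Insights and remarks

**Non-convexity of the samples is necessary.** The usual stability argument for regularized minimization, as used in [6], gives the following.

**Proposition 5.1.** *Suppose Assumptions 2.1–2.2 hold, the stream is uncorrupted, and every $\mathcal L(z,\cdot)$ is convex. Then*
$$\theta_t=\arg\min_{\theta\in\Theta}\Big\{\mathcal L(Z_t,\theta)+\frac m2\|\theta-\theta_{t-1}\|^2\Big\}$$
*satisfies $\mathbb E\,\mathrm{Reg}_T\le\mathcal D+\Phi_T+2T\sigma/m$.*

**Zero drift is harder than stationarity.** With $\Phi=0$, $H=\infty$ and $T\ge\kappa\ge C$, Theorem 4.1 gives regret $\Omega(\kappa\mathcal D)$. On an i.i.d. stream, one can instead run the inner loop of Algorithm 1 with $k=\lceil\sqrt\kappa\rceil$ and a fresh sample at each step. By (7) below, each loop then contracts the error by a constant factor as $\sigma\to0$, so the limiting regret is $O(\sqrt\kappa\,\mathcal D)$.

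**Without $M$, the gradient bound acts like noise.** The benchmark in Equation (1) of [1] contains $G$ but not $M$. Put $g=G/m$, and suppose $T\ge C$ and $\Phi\le cgT$. Apply Theorem 4.1 with
$$H=\infty,\qquad \mathcal D=\max\{g/\sqrt T,\ (g^2\Phi/T)^{1/3}\},\qquad \kappa=g^2/\mathcal D^2.$$
Then $\kappa(\mathcal D+\Phi)\ge\mathcal DT$, so the regret is $\Omega(g\sqrt T+(gT)^{2/3}\Phi^{1/3})$ for every $\sigma>0$. Thus $G$ cannot be replaced by $\sigma$ in that benchmark, whatever the estimator.

## 6 Related Work

**Tracking.** Besbes, Gur and Zeevi [2] prove statistical lower bounds for non-stationary optimization. The noise terms of Corollary 4.2 come from the same kind of blocking argument and are not new. Its upper bound is a routine SGD analysis in the style of [4].

The closest lower bound is due to Madden, Becker and Dall'Anese [3]. They show that the factor $\kappa$ is tight for online gradient descent. They also show that $\sqrt\kappa$ is necessary and sufficient for span methods that may query past functions exactly. Theorem 4.1 shows that, for $H=\infty$, any positive noise destroys this acceleration, even with unlimited queries. Sahu, Hogan and Wells [5] study the suboptimality of momentum SGD under drift.

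**Access to whole samples.** For i.i.d. convex sample losses, Foster et al. [6] show that such access reduces the dependence on smoothness to logarithmic. When only the population risk is convex, Kale, Sekhari and Sridharan [7] show that regularized empirical minimization can fail. The lower bounds of Arjevani et al. [8] allow gradients to come from sample functions, but restrict the algorithm to local queries.

**Ingredients.** The smoothed chain of affine functions follows [9, 10]. Hiding a secret so that a noisy key recovers it is the idea behind fuzzy commitment [11]. Low-weight Reed–Muller words serve as structured noise in [12]. That a sample can be accurate on fixed queries and misleading on adaptive ones is a theme of adaptive data analysis [13]. Lemma 8.4 is Ilmanen's insertion lemma [14], and we prove it with the convex-envelope formula of [15]. Euclidean contraction bounds of the type (7) appear in [17].

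## 7 Conclusions and Open Problems

Under the formal assumptions of [1], on uncorrupted streams with large $\kappa$, no estimator improves the dimension-free regret of tuned SGD by more than a constant at any positive noise level. With smooth sample losses and small noise, the available improvement is a squared logarithm. Three questions remain.

- Our dimension is at least exponential in $\kappa_*$. Does polynomial dimension suffice?
- For finite $H$ and $\sigma>m\mathcal D/T^2$, our bounds can differ by a factor $k_*^2$. What is the exact rate?
- Does $\kappa$ also multiply the cost of a corruption for unrestricted estimators?

## 8 Construction of one hard block

**Proposition 8.1.** *There is an absolute constant $C_1\ge1$ such that the following holds. Fix integers $n,k,b\ge1$, and put $r=2^b$ and $Q=C_1nk^2$. For every sufficiently large power of two $N$, with $p=(nk+1)N$, there exist*

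- *a finite set $\Omega$ and points $x(\omega)$, $\omega\in\Omega$, in the unit ball of $\mathbb R^p$ at mutual distances greater than $1/2$,*
- *a finite family of functions $f_Z:\mathbb R^p\to\mathbb R$,*
- *distributions $P_{t,\omega}$ of $Z$, for $t\in[n]$ and $\omega\in\Omega$,*

*with these properties.*

*(a) Every $f_Z$ is $rQ$-smooth.*

*(b) Under $P_{t,\omega}$, the mean $\mathbb Ef_Z$ is $\frac12$-strongly convex and $Q$-smooth on $\mathbb R^p$. Its minimizer is $x(\omega)$, and its gradient has norm at most $\sqrt Q$ on the unit ball.*

*(c) Under $P_{t,\omega}$, $\mathrm{Cov}(\nabla f_Z(\theta))\preceq(Q^3r^{-k}/p)I$ whenever $\|\theta\|\le1$.*

*(d) Let $\omega$ be uniform, and draw $Z_t\sim P_{t,\omega}$ independently for $t\in[n]$. Given these samples, $\omega$ is uniform on a set of at least $N^4$ elements.*

The rest of this section proves the proposition. Set
$$\gamma=\frac1{2\sqrt{nk}},\qquad \alpha=\frac{\gamma}{576k},\qquad \beta_j=r^{j-k-1}\quad(j\in[k]).$$
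Thus $\beta_1=r^{-k}$ and $\beta_k=1/r\le1/2$. Constants in $O_*(\cdot)$ depend only on $n,k,r$.

### 8.1 Secrets and keys

Let $N=2^\ell$ and $\mathcal A=\{0,1\}^\ell$, and let $\mathbb F$ be the field with $N^4$ elements. Let $U$ be the $\mathbb F$-vector space of functions $u:[k]\times\mathcal A\to\mathbb F$ for which each $u(j,\cdot)$ is a polynomial of degree at most $3bk+1$. Put
$$\Omega=U^{\otimes n},\qquad W=U^{\otimes(n-1)},$$
with $W=\mathbb F$ if $n=1$. For fixed $n,k,r$, the quantity $\ln|\Omega|$ is bounded by a polynomial in $\ell$.

View $\omega\in\Omega$ as a function of $n$ arguments from $[k]\times\mathcal A$. Fixing argument $t$ to $(j,i)$ gives a slice $\omega_{t,j,i}\in W$. Call a map $i\mapsto\omega_{t,j,i}$ a *row*. Call $E\subset\mathcal A$ *admissible* if it is the set on which at most $2bk$ given polynomials over $\mathbb F_2$, each of degree at most three, all equal $1$.

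For large $N$ there is a map $\chi:\mathcal A\times W\to\{\pm1\}$ such that, for all rows $\varphi,\varphi'$ and all admissible $E$,
$$\Big|\frac1N\sum_{i\in E}\big(\chi(i,\varphi_i)\chi(i,\varphi'_i)-\mathbf 1\{\varphi_i=\varphi'_i\}\big)\Big|\le N^{-1/4}. \tag{2}$$
Indeed, for a random $\chi$, Hoeffding's inequality bounds each failure probability by $2e^{-\sqrt N/2}$, and there are only $\exp(\mathrm{poly}(\ell))$ triples. The same argument gives unit vectors $v_0(\omega)\in\mathbb R^N$ with pairwise inner products below $1/2$. Fix these choices.

Split $\mathbb R^p$ into $nk+1$ coordinate blocks of dimension $N$, and place $v_0(\omega)$ in block $0$. In block $(t,j)$ place the unit vector
$$v_{t,j}(\omega)=N^{-1/2}\big(\chi(i,\omega_{t,j,i})\big)_{i\in\mathcal A}.$$
Define
$$x(\omega)=\tfrac12v_0(\omega)+\gamma\sum_{t,j}v_{t,j}(\omega).$$
Then $\|x(\omega)\|^2=1/2$, and block $0$ gives the required separation.

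### 8.2 Samples and secrecy

For each $j\in[k]$, independently draw:

- $b(k+1-j)$ independent uniform polynomials of degree at most three over $\mathbb F_2$, and let $J_j\subset\mathcal A$ be the set where all of them equal $1$;
- a uniform affine function $g_j:\mathcal A\to\mathbb F$.

Given four distinct points, some polynomial of degree at most three equals $1$ at the first and $0$ at the others. Hence the indicators $\mathbf 1_{J_j}(i)$ are four-wise independent, with mean $\beta_j$. The values of $g_j$ are pairwise independent and uniform. For any real coefficients $c_i$,
$$\mathbb E\Big(\sum_ic_i(\mathbf 1_{J_j}(i)-\beta_j)\Big)^4\le3\Big(\sum_ic_i^2\Big)^2. \tag{3}$$

Call $(J_j,g_j)$ *regular* if $g_j$ has no zero and $\big||J_j|/N-\beta_j\big|\le\alpha\beta_j$. By (3) and a union bound, all $k$ pairs are regular with probability $1-O_*(N^{-2})\ge1/2$. We condition on this event. Doing so at most doubles the expectation of any nonnegative quantity.

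Set $u(j,i)=g_j(i)\mathbf 1_{J_j}(i)$, a nonzero element of $U$. For $c\in W$, let $u\otimes_tc\in\Omega$ be the tensor whose $(t,j,i)$ slice is $u(j,i)c$. The distribution $P_{t,\omega}$ is the law of
$$Z=(t,u,\mathcal C),\qquad \mathcal C=\{\omega+u\otimes_tc:c\in W\}.$$
We call the elements of $\mathcal C$ *candidates*.

**Proof of (d).** The vectors $u^1,\dots,u^n$ in the $n$ samples are independent of $\omega$. The posterior is therefore uniform on the intersection of the $n$ cosets. This intersection contains the line $\omega+\mathbb F\,(u^1\otimes\dots\otimes u^n)$, which has $N^4$ elements. ∎

### 8.3 The region of a candidate

Fix a sample $Z=(t,u,\mathcal C)$. It determines each $J_j$ as the support of $u(j,\cdot)$. For $\eta\in\mathcal C$, abbreviate $v_j(\eta)=v_{t,j}(\eta)$, and let $w_j(\eta)$ be $v_j(\eta)$ with the coordinates outside $J_j$ set to zero.

The vector $v_j(\eta)-w_j(\eta)$ is the same for all candidates. In particular, so is
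$$\hat v=\frac{v_1(\eta)-w_1(\eta)}{1-\beta_1}=v_1(\eta)-\frac{w_1(\eta)-\beta_1v_1(\eta)}{1-\beta_1}. \tag{4}$$
We have $\|\hat v\|\le2$. By regularity, both $w_j(\eta)$ and $w_j(\eta)-\beta_jv_j(\eta)$ have norm at most $2\sqrt{\beta_j}$.

Let $R_\eta$ be the set of $\theta$ such that, for every $j\in[k]$ and every candidate $\eta'\ne\eta$,
$$|\langle\theta,w_j(\eta)-\beta_jv_j(\eta)\rangle|\le\alpha\beta_j,\qquad |\langle\theta,w_j(\eta')\rangle|\le\alpha\beta_j. \tag{5}$$

**Lemma 8.2.** *Under $P_{t,\omega}$, the point $x(\omega)$ always lies in the interior of $R_\omega$. Each fixed $\theta$ with $\|\theta\|\le5$ lies in that interior with probability $1-O_*(N^{-2})$, uniformly in $\theta,t,\omega$.*

*Proof.* We check that the inequalities (5) are strict. At $x(\omega)$ the first quantity is $\gamma\big||J_j|/N-\beta_j\big|<\alpha\beta_j$. Every other candidate has a different slice from $\omega$ at every $i\in J_j$. So (2) bounds the second quantity by $\gamma N^{-1/4}$, which is below $\alpha\beta_j$ for large $N$.

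Now fix $\theta$ and $j$. The first quantity is a sum as in (3), with $\sum_ic_i^2\le25/N$. It reaches $\alpha\beta_j$ with probability $O_*(N^{-2})$.

For the second, write $\varphi_i=\omega_{t,j,i}$. Every false candidate has $w_j$ of the form
$$w(J,g,c)=N^{-1/2}\big(\mathbf 1_J(i)\,\chi(i,\varphi_i+g(i)c)\big)_i,\qquad c\ne0,$$
with $(J,g)=(J_j,g_j)$. Call a regular pair $(J,g)$ *bad* if $|\langle\theta,w(J,g,c)\rangle|\ge\alpha\beta_j$ for some $c\neq0$. Say that two regular pairs *collide* if $g/g'$ takes the same value at two distinct points of $\mathcal A$.

If two pairs do not collide and $c,c'\ne0$, then $g(i)c=g'(i)c'$ holds for at most one $i$. By (2),
$$|\langle w(J,g,c),w(J',g',c')\rangle|\le2N^{-1/4}.$$
Take $s$ bad pairs, no two of which collide, and add their witness vectors with suitable signs. Cauchy–Schwarz gives
$$s\alpha\beta_j\le5\sqrt{s+2s^2N^{-1/4}}.$$
Thus $s\le50/(\alpha\beta_j)^2$ for large $N$.

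Choose a maximal such family. Every bad pair collides with one of its members, since a pair also collides with itself. For a fixed member $g'$ and distinct $i,i'$, the equation $g(i)g'(i')=g(i')g'(i)$ has probability $N^{-4}$ before conditioning. So a bad pair is drawn with probability at most $2sN^{-2}$. A union bound over $j$ finishes the proof. ∎

### 8.4 The function of a candidate

For $a=(a_0,\dots,a_{k+1})$, define the smoothed maximum
$$S(a)=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\Big\{\langle\lambda,a\rangle-\frac{\|\lambda\|^2}{4k}\Big\}.$$
It is convex and nondecreasing in each coordinate. Its gradient $\lambda(a)$ is the projection of $2ka$ onto the simplex, so it is $2k$-Lipschitz.

Call an index $j$ *active* if $\lambda_j(a)>0$. The optimality conditions show that an active index satisfies $a_j>\max_la_l-1/(2k)$. Also $S(a)-S(a')\le\langle\lambda(a),a-a'\rangle$. Hence $|S(a)-S(a')|$ is at most the largest $|a_j-a'_j|$ over indices active for $a$ or for $a'$.

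For a candidate $\eta$, put $y_1=\langle\theta,\hat v\rangle$ and $y_j=\langle\theta,v_j(\eta)\rangle$ for $2\le j\le k$. Define
$$a_0=\frac{80}{\gamma}\big(\sqrt{1+\|\theta\|^2}-2\big),$$
$$a_j=13-\frac jk-\frac{16y_j}{\gamma}\quad(j\in[k]),$$
$$a_{k+1}=-\langle\theta,x(\eta)\rangle,$$
and
$$F_\eta(\theta)=\tfrac12\|\theta\|^2+S(a_0,\dots,a_{k+1}).$$
We record four facts.

1. The gradients of $a_1,\dots,a_k$ lie in different blocks, so the Jacobian of $a$ has operator norm at most $C/\gamma$. Therefore $F_\eta$ is $1$-strongly convex and $Cnk^2$-smooth, and $\|\nabla F_\eta\|\le C/\gamma$ on the unit ball.

2. At $\theta=x(\eta)$, regularity and (4) give $y_j\ge(1-\alpha)\gamma$ for all $j$. So $a_{k+1}=-1/2$, while all other terms are below $-2$. Only $k+1$ is active, and $\nabla F_\eta(x(\eta))=0$.

3. If $\|\theta\|\ge4$, then $a_0\ge40\|\theta\|/\gamma$, while every other term is at most $13+32\|\theta\|/\gamma$. Only $0$ is active, so $F_\eta(\theta)$ does not depend on $\eta$.

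4. If $\|\theta\|<4$ and $y_k\le\gamma/2$, then $a_k\ge4$ and $a_{k+1}<3$. So $k+1$ is inactive.

**Lemma 8.3.** *Let $\eta\neq\eta'$ be candidates, and put $\Delta=\max\{\mathrm{dist}(\theta,R_\eta),\mathrm{dist}(\theta,R_{\eta'})\}$. With $K=Crnk^2$, every $\theta\in\mathbb R^p$ satisfies*
$$|F_\eta(\theta)-F_{\eta'}(\theta)|\le K\min\{\Delta^2,1\}\,\mathbf 1\{\|\theta\|<4\}.$$

*Proof.* By Fact 3 we may assume $\|\theta\|<4$. All terms of the two candidates then differ by at most $C/\gamma\le K$. It remains to prove the bound $K\Delta^2$.

Put $e_j=\alpha\beta_j+2\sqrt{\beta_j}\,\Delta$. Apply (5) at the nearest points of both regions. For each of the two candidates this gives
$$|\langle\theta,w_j\rangle|\le e_j,\qquad |\langle\theta,w_j-\beta_jv_j\rangle|\le e_j.$$
Using (4) for $j=1$, we conclude that both candidates satisfy
$$|y_j|\le3e_j/\beta_j=3\alpha+6\Delta/\sqrt{\beta_j}. \tag{6}$$
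Moreover, their values of $y_j$ differ by at most $2e_j$.

The terms $a_0$ and $a_1$ are common to both candidates. Suppose $j\in\{2,\dots,k\}$ is active for one of them. Then $a_j>a_{j-1}-1/(2k)$ for that candidate, and so
$$18\alpha=\frac{\gamma}{32k}<y_{j-1}-y_j\le6\alpha+\frac{12\Delta}{\sqrt{\beta_{j-1}}}.$$
Hence $\sqrt{\beta_j}<\sqrt r\,\Delta/\alpha$, which gives $e_j\le3r\Delta^2/\alpha$. The two values of $a_j$ therefore differ by at most $96r\Delta^2/(\alpha\gamma)\le K\Delta^2$.

Finally, suppose $k+1$ is active for one candidate. Fact 4 and (6) give $\gamma/2<3\alpha+6\sqrt r\,\Delta$, so $\Delta^2\ge c\gamma^2/r$. The two values of $a_{k+1}$ differ by at most $6\le K\Delta^2$. This covers every active index. ∎

### 8.5 Joining the candidates

**Lemma 8.4 ([14, 15]).** *Let $f_-\le f_+$ be real functions on $\mathbb R^p$, with $f_-+\frac B2\|\cdot\|^2$ convex and $f_+-\frac B2\|\cdot\|^2$ concave. Then some $B$-smooth function $f$ satisfies $f_-\le f\le f_+$.*

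*Proof.* Let $g=f_++\frac B2\|\cdot\|^2$, and let $\bar g$ be its convex envelope. Then $f_-+\frac B2\|\cdot\|^2\le\bar g\le g$. The function $g$ satisfies
$$g(\theta+h)+g(\theta-h)-2g(\theta)\le2B\|h\|^2.$$
Translating every point of a convex combination by $\pm h$ shows that $\bar g$ satisfies the same inequality.

Put $f=\bar g-\frac B2\|\cdot\|^2$. Then $f+\frac B2\|\cdot\|^2$ is convex. Also $f-\frac B2\|\cdot\|^2$ is continuous and midpoint concave, hence concave. These two properties say that $f$ is $B$-smooth. ∎

Let $d_\eta$ be the distance to $R_\eta\cup\{\|\theta\|\ge5\}$, and set
$$f_-=\max_{\eta\in\mathcal C}(F_\eta-Kd_\eta^2),\qquad f_+=\min_{\eta\in\mathcal C}(F_\eta+Kd_\eta^2).$$
For $\|\theta\|<4$ we have $d_\eta(\theta)\ge\min\{\mathrm{dist}(\theta,R_\eta),1\}$. So Lemma 8.3 gives $f_-\le f_+$ everywhere. The function $d_\eta^2-\|\cdot\|^2$ is an infimum of affine functions and is therefore concave. Lemma 8.4 thus applies with $B=Cnk^2+2K$.

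Let $f_Z$ be the resulting function. It depends only on $Z$, and it satisfies (a). Moreover, for every candidate $\eta$,
$$f_Z=F_\eta\quad\text{on }R_\eta\cup\{\|\theta\|\ge5\}.$$

**Proof of (b).** Fix $t$ and $\omega$. By Lemma 8.2, for each $\theta\in\mathbb R^p$, the functions $f_Z$ and $F_\omega$ coincide near $\theta$ except with probability $O_*(N^{-2})$.

There are finitely many samples, so all relevant Hessians exist at almost every $\theta$. Outside the exceptional event, the Hessian of $f_Z$ lies between $I$ and $Cnk^2I$. On that event, it lies between $-BI$ and $BI$. Since $B$ does not depend on $N$, the mean Hessian lies between $I/2$ and $QI$ for large $N$. This gives strong convexity and smoothness.

Lemma 8.2 and Fact 2 give $\nabla f_Z(x(\omega))=0$ for every sample, so the minimizer is exactly $x(\omega)$. This also gives $\|\nabla f_Z\|\le2B$ on the unit ball. By Fact 1, the mean gradient there has norm at most $C/\gamma+O_*(N^{-2})\le\sqrt Q$. ∎

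**Proof of (c).** Let $\bar F$ be $F_\omega$ with $\hat v$ replaced by $v_1(\omega)$, and let $\bar a$ be its vector of terms. This function is not random. Put $\xi=\hat v-v_1(\omega)$. Equation (4) and pairwise independence, with a factor two for conditioning, give
$$\mathbb E\,\xi\xi^\top\preceq(4\beta_1/N)I.$$
At a fixed $\theta$ in the unit ball,
$$\nabla F_\omega-\nabla\bar F=-\frac{16}{\gamma}\lambda_1(a)\,\xi+\sum_j\big(\lambda_j(a)-\lambda_j(\bar a)\big)\nabla\bar a_j.$$
Here $0\le\lambda_1\le1$, and the sum has norm at most $Ck\gamma^{-2}|\langle\theta,\xi\rangle|$. So the second-moment matrix of this difference is at most $Ck^2\gamma^{-4}(\beta_1/N)I$.

On the exceptional event, $\|\nabla f_Z-\nabla\bar F\|=O_*(1)$. A covariance is dominated by the second moment about any fixed vector. Therefore
$$\mathrm{Cov}(\nabla f_Z(\theta))\preceq\Big(\frac{Cn^2k^4r^{-k}}{N}+O_*(N^{-2})\Big)I.$$
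Since $p\le2nkN$, this is at most $(Q^3r^{-k}/p)I$ when $C_1$ and then $N$ are large enough. ∎

## 9 Proof of Theorem 4.1

**Parameters.** Take $k=\lfloor6k_*\rfloor$ and $n=\lfloor\kappa/(4C_1k^2)\rfloor$. If $\kappa_*\ge144C_1$, then $n\ge\max\{1,c\kappa_*\}$ and $Q\le\kappa/4$.

For finite $H$, let $r$ be the largest power of two not exceeding $2H/M$. Then $r\ge2$ and $r>H/M$, so $r^2\ge2H/M$. By (1),
$$r^k\ge(\kappa+M\mathcal D/\sigma)^3.$$
For $H=\infty$, choose any power of two satisfying this inequality. Apply Proposition 8.1, with $N$ large enough that also $T/N^4\le\delta$.

**Scaling.** Encode the finitely many samples as real numbers, and give every other input the zero loss. Let $\Theta$ be the ball of radius $\mathcal D/2$ about the origin, and set
$$\mathcal L(Z,\theta)=\frac{m\mathcal D^2}{2}f_Z(2\theta/\mathcal D).$$
This multiplies Hessians by $2m$ and gradients by $m\mathcal D$.

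The risks are then $m$-strongly convex and $M$-smooth, with gradients bounded on $\Theta$ by $\sqrt{mM}\,\mathcal D$. The sample losses have smoothness at most $2mrQ\le H$. The covariance is at most $(\sigma^2/p)I$, because
$$m^2\mathcal D^2Q^3r^{-k}\le\sigma^2\kappa(M\mathcal D/\sigma)^2r^{-k}\le\sigma^2.$$

**The stream.** Use $\lfloor\Phi/\mathcal D\rfloor+1$ blocks of $n$ rounds, truncated at time $T$. Give each block an independent uniform secret $\omega$, and use $P_{t,\omega}$ in its $t$-th round. If rounds remain after the last block, repeat the last distribution. The minimizer changes only between blocks, so $\Phi_T\le\Phi$.

**The regret.** Fix a block. Condition on the earlier blocks, on the estimator's randomness, and on the samples of this block. The average output over the block is now fixed. By (d), the secret is uniform on at least $N^4$ values, whose minimizers are more than $\mathcal D/4$ apart. Truncating the block can only enlarge this set of values.

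The average output is therefore within $\mathcal D/8$ of the true minimizer with probability at most $N^{-4}$. Otherwise, by the triangle inequality, the block contributes regret at least $\mathcal D/8$ times its length. A union bound over the blocks shows that, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\ge\frac{\mathcal D}{8}\min\{T,\ n(\lfloor\Phi/\mathcal D\rfloor+1)\}\ge c\min\{\mathcal DT,\ \kappa_*(\mathcal D+\Phi)\}.$$
By averaging, some fixed sequence of secrets has the same guarantee. ∎

## 10 Proofs of the upper bounds and corollaries

Put $\theta_0^*=\theta_1^*$ and $\Delta_t=\|\theta_t^*-\theta_{t-1}^*\|$.

### 10.1 Proof of Theorem 3.1

Fix a round and condition on the past. Bars denote the iterates obtained from the same starting point $\theta_{t-1}$ using $\nabla\mathcal R_t$. They do not depend on $Z_t$.

**The noiseless iterates.** Let $\psi_j$ be the linearization of $\mathcal R_t$ at $\bar y_j$. We have $A_j\tau_j=j/2=A_j-A_{j-1}$ and $A_j\tau_j^2\le1$. Smoothness, convexity and the optimality of $\bar z_j$ give
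$$\begin{aligned}A_j\mathcal R_t(\bar x_j)&\le A_{j-1}\mathcal R_t(\bar x_{j-1})+\tfrac j2\psi_j(\bar z_j)+\tfrac M2\|\bar z_j-\bar z_{j-1}\|^2\\&\le A_{j-1}\mathcal R_t(\bar x_{j-1})+\tfrac j2\mathcal R_t(\theta_t^*)+\tfrac M2\big(\|\bar z_{j-1}-\theta_t^*\|^2-\|\bar z_j-\theta_t^*\|^2\big).\end{aligned}$$
Summing over $j$ and using strong convexity,
$$A_k\|\bar x_k-\theta_t^*\|^2+\kappa\|\bar z_k-\theta_t^*\|^2\le\kappa\|\theta_{t-1}-\theta_t^*\|^2.$$
Convexity of the squared norm now gives
$$\|\bar\theta_t-\theta_t^*\|\le\rho\,\|\theta_{t-1}-\theta_t^*\|,\qquad \rho=(1+A_k/\kappa)^{-1/2}. \tag{7}$$

**The effect of noise.** Let $\xi_j=\nabla\mathcal L(Z_t,\bar y_j)-\nabla\mathcal R_t(\bar y_j)$. Since $\bar y_j\in\Theta$ is independent of $Z_t$, we have $\mathbb E\|\xi_j\|\le\sigma$. Put
$$\varepsilon_j=\|x_j-\bar x_j\|+\tau_{j+1}\|z_j-\bar z_j\|.$$
Then $\varepsilon_0=0$ and $\|y_j-\bar y_j\|\le\varepsilon_{j-1}$. Projection is nonexpansive and $j\tau_j/2\le1$, so
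$$\tau_j\|z_j-\bar z_j\|\le\tau_j\|z_{j-1}-\bar z_{j-1}\|+\frac{H\varepsilon_{j-1}+\|\xi_j\|}{M}.$$
For $j=1$ the term containing $H$ is absent. It follows that
$$\varepsilon_j\le\|x_{j-1}-\bar x_{j-1}\|+2\tau_j\|z_j-\bar z_j\|\le\frac{4H}{M}\varepsilon_{j-1}+\frac{2\|\xi_j\|}{M}.$$
Hence
$$\mathbb E\|\theta_t-\bar\theta_t\|\le\frac{k+2}{2}\,\mathbb E\varepsilon_k\le\frac{4(k+2)}{3}\Big(\frac{4H}M\Big)^{k-1}\frac\sigma M\le4\Big(\frac{8H}M\Big)^{k-1}\frac\sigma M.$$

Combine this with (7) and $\|\theta_{t-1}-\theta_t^*\|\le\|\theta_{t-1}-\theta_{t-1}^*\|+\Delta_t$, and sum over $t$. The theorem follows from $1/(1-\rho)\le2/(1-\rho^2)\le2+8\kappa/k^2$. ∎

### 10.2 Proof of Corollary 4.3

The lower bound is Theorem 4.1. Any estimator with outputs in $\Theta$ has regret at most $\mathcal DT$. For the other upper bound, take $k=1$ if $H=\infty$, and otherwise take
$$k=1+\Big\lfloor\frac{\ln(M\mathcal D/(\sigma T))}{\ln(8H/M)}\Big\rfloor.$$
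The last term inside the parentheses of Theorem 3.1 is then at most $4\mathcal D$.

Since $M\mathcal D/\sigma\ge\kappa T^2$ and $\kappa\ge2$, we have $\ln(M\mathcal D/(\sigma T))\ge\frac14\ln(\kappa+M\mathcal D/\sigma)$. Also $\ln(8H/M)\le3\ln(2H/M)$. Thus $k\ge\max\{1,(k_*-1)/12\}\ge k_*/13$, and the regret is $O(\kappa_*(\mathcal D+\Phi))$. ∎

### 10.3 Proof of Corollary 4.2

Write $s=\sigma/m$.

**Upper bound.** Run projected SGD with step sizes $h_t/m$, where
$$h_t=\max\Big\{h,\frac2{2\kappa+t}\Big\},\qquad h=\min\Big\{\frac1\kappa,\Big(\frac{\Phi}{sT}\Big)^{2/3}\Big\}.$$
These steps are at most $1/M$, so the population gradient map contracts distances by $1-h_t$. The point $\theta_t^*$ is fixed by the projected population step. For $e_t=(\mathbb E\|\theta_t-\theta_t^*\|^2)^{1/2}$, nonexpansiveness of the projection and unbiasedness give
$$e_t^2\le(1-h_t)^2(e_{t-1}+\Delta_t)^2+h_t^2s^2.$$

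Let $d_0=\mathcal D$ and $d_t=(1-h_t)(d_{t-1}+\Delta_t)$. Since $(1-h_t)h_{t-1}\le h_t$, induction gives $e_t\le d_t+s\sqrt{h_t}$. Moreover,
$$\sum_{t\ge1}\prod_{i=1}^t\Big(1-\frac2{2\kappa+i}\Big)=2\kappa-1.$$
Therefore
$$\mathbb E\,\mathrm{Reg}_T\le2\kappa\mathcal D+\Phi/h+sT\sqrt h+3s\sqrt T,$$
with $\Phi/h=0$ when $\Phi=0$. Substituting $h$ and using the trivial bound $\mathcal DT$ gives the claim.

**Lower bound.** Theorem 4.1 supplies the term $\kappa(\mathcal D+\Phi)$. It dominates both noise terms if $\Phi>sT$, so assume $\Phi\le sT$.

Take $p=1$, $\mathcal L(z,\theta)=\frac m2(z-\theta)^2$, and Gaussian samples of variance $s^2$. Use blocks of length $n=\min\{T,\lceil(sT/\Phi)^{2/3}\rceil\}$, with $n=T$ if $\Phi=0$. Give the blocks independent uniform means $\pm a$, where $a=\frac12\min\{\mathcal D,s/\sqrt n\}$. The drift is at most $\Phi$.

The two laws of a block have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Each round therefore has expected error at least $a/2$. This gives regret at least
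$$c\min\{\mathcal DT,\ s\sqrt T+(sT)^{2/3}\Phi^{1/3}\}.$$
Taking the larger of the two lower bounds proves the corollary. ∎

### 10.4 Proof of Proposition 5.1

Let $\bar\theta_t$ be the same proximal step computed with $\mathcal R_t$. Strong convexity gives
$$\|\bar\theta_t-\theta_t^*\|\le\tfrac12\|\theta_{t-1}-\theta_t^*\|.$$
The regularized sample objective is $m$-strongly convex. Comparing the optimality conditions for $\theta_t$ and $\bar\theta_t$ gives
$$m\|\theta_t-\bar\theta_t\|\le\|\nabla\mathcal L(Z_t,\bar\theta_t)-\nabla\mathcal R_t(\bar\theta_t)\|.$$
The right side has expectation at most $\sigma$, because $\bar\theta_t$ is independent of $Z_t$. Thus
$$\mathbb E\|\theta_t-\theta_t^*\|\le\tfrac12\big(\mathbb E\|\theta_{t-1}-\theta_{t-1}^*\|+\Delta_t\big)+\sigma/m.$$
Summing over $t$ proves the proposition. ∎
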